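# Bipartite Ranking Risks Determine the Optimal ROC Curve up to Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes risks of a binary classification problem, taken over all proper losses, determine its optimal ROC curve. We ask whether the Bayes-optimal bipartite ranking risks do the same. Swapping the classes reflects the curve and changes none of these risks. We show that this is the only ambiguity, even if one considers only convex losses. The losses for which ranking reduces to classification on pairs, such as the 0-1, logistic and exponential losses, do not suffice. Nonincreasing losses leave exactly one further ambiguity, which disappears when no label is deterministic.

We then obtain ranking analogues of the theorems of Le Cam and Blackwell. Here scorers may be randomised, and losses are bounded but need not be convex or monotone. If two distributions have optimal risks within $\epsilon$ for every $[0,1]$-valued loss, their Le Cam distance is at most $10\sqrt\epsilon$ up to reflection, and the exponent is sharp. We also characterise when one distribution is easier to rank than another for every bounded continuous loss. This is equivalent to ROC dominance when the easier distribution has a symmetric curve, and is strictly weaker in general.

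**Keywords:** bipartite ranking, Bayes risk, ROC curve, comparison of experiments, phase retrieval

## 1. The Identification Problem for Bipartite Ranking

In bipartite ranking, a scorer is charged a loss on the difference between the scores of a random positive and a random negative instance. Menon and Williamson (2016) studied the resulting risk for general losses, and called one minus this risk the $\ell$-AUC. They related the optimal risk to an $f$-divergence between $P\times Q$ and $Q\times P$, where $P,Q$ are the class-conditional distributions. This holds for *decomposable* losses, for which ranking is no harder than classification on pairs. For other losses the optimal scorer generally solves an implicit equation, and much less is known about the optimal risk.

Each optimal $\ell$-AUC is a summary of the optimal ROC curve. We ask the inverse question: *how much of the curve do these summaries retain?*

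For classification the answer is classical. The cost-sensitive Bayes risks determine the curve, and comparing them is the same as comparing curves (Blackwell, 1953; Torgersen, 1991; Reid and Williamson, 2011). That argument is unavailable for ranking, because every cost-sensitive loss thresholded at zero reduces to the ordinary AUC (Menon and Williamson, 2016, §5.4). Indeed, no optimal bipartite risk can tell a curve from its reflection in the antidiagonal.

Table 1 summarises our answers. Specifically:

- We exhibit a continuous path of distinct ROC curves along which every decomposable risk is constant (§3).
- We show that convex losses determine the curve up to reflection, with no assumption on the distribution (§4.1). We also find exactly what nonincreasing losses determine (§4.2).
- We show that, up to reflection, a bounded ranking loss can simulate any loss on pairs of finite-valued predictions, provided the classes overlap (§5).
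- We deduce that the recovery of the curve from bounded losses is stable, with a modulus that is sharp up to constants (§6).
- We characterise when all bounded continuous losses agree that one distribution is easier to rank than another (§7).

The last three results allow randomised scorers, and use losses that are neither convex nor monotone.

| Losses | What the optimal risks determine | Reference |
|---|---|---|
| Decomposable | Not the curve, nor the balanced Bayes error to any constant factor | Proposition 3 |
| Convex | The curve, up to reflection | Proposition 5 |
| Nonincreasing | The probability that both instances of a pair have noisy labels, and the curve of such instances up to reflection | Proposition 7 |
| Bounded | The curve up to reflection, with square-root stability | Propositions 9, 10 |

Table 1: The information carried by each class of ranking losses.

## 2. Preliminary Definitions and Notation

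We write $\wedge,\vee$ for minimum and maximum, $[\![\cdot]\!]$ for the indicator, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The image of $P$ under a Markov kernel $K$ is $PK$. Instance spaces are standard Borel.

### 2.1 ROC Curves and Cost Curves

Bipartite risks do not depend on the base rate. We thus fix it at $1/2$, and identify a distribution with its class-conditionals, $D=(P,Q)$. Let $p,q$ be their densities with respect to $M=(P+Q)/2$. The class-probability function is $\eta=p/2$, and the log-likelihood ratio is $\Lambda=\log(p/q)$. Quantities belonging to a second distribution $\tilde D$, possibly on another space, carry a tilde.

The *optimal ROC curve* of $D$ is the upper boundary of the set of false and true positive rates of randomised classifiers. We write $D\succeq\tilde D$ if the curve of $D$ dominates that of $\tilde D$, and $D\equiv\tilde D$ if the curves coincide.

The *reflection* of $D$ is $\bar D=(Q,P)$. Its curve is the image of that of $D$ under $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$. We say that $D,\tilde D$ *agree up to reflection* if $\tilde D\equiv D$ or $\tilde D\equiv\bar D$.

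The *cost curve* and the *overlap* of $D$ are
$$
C(c;D)=\int\big((1-c)p\wedge cq\big)\,dM,\qquad m(D)=\int(p\wedge q)\,dM .
$$
Here $C(c;D)$ is the least value of $(1-c)\cdot\mathrm{FNR}+c\cdot\mathrm{FPR}$ over classifiers, for $c\in[0,1]$. The balanced Bayes error is $m(D)/2$. Note that $C(c;\bar D)=C(1-c;D)$ and $0\le C(c;D)\le m(D)$.

We rely on the following classical facts.

**Proposition 1 (Blackwell, 1953; Torgersen, 1970, 1991)** *The optimal ROC curve, the cost curve, and the law of $\eta$ under $M$ determine one another. We have $D\succeq\tilde D$ if and only if $C(\cdot;D)\le C(\cdot;\tilde D)$. Further, for any $\delta\ge0$, we have $C(\cdot;D)\le C(\cdot;\tilde D)+\delta$ if and only if some kernel $K$ satisfies*
$$
\mathrm{TV}(PK,\tilde P)\vee\mathrm{TV}(QK,\tilde Q)\le\delta .
$$

The uniform distance between cost curves is therefore the distance of Le Cam (1964), normalised using $\mathrm{TV}$.

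### 2.2 Scorers and Bipartite Risks

A bipartite risk depends only on the symmetrised version of its loss. A *loss* is accordingly a measurable $\phi\colon\mathbb R\to[0,\infty)$. A *scorer* $s$ is a kernel from instances to $\mathbb R$, so it may randomise, independently for each instance drawn.

Unless stated otherwise, $\mathsf X\sim P$ and $\mathsf X'\sim Q$ are independent, with scores $\mathsf S,\mathsf S'$. The bipartite risk and its Bayes-optimal value are
$$
\mathbb L_{\rm BR}(s;D,\phi)=\mathbb E\,\phi(\mathsf S-\mathsf S'),\qquad \mathbb L^*_{\rm BR}(D,\phi)=\inf_s\mathbb L_{\rm BR}(s;D,\phi).
$$

**Lemma 2** *For any loss $\phi$:*

1. *$\mathbb L^*_{\rm BR}(D,\phi)=\mathbb L^*_{\rm BR}(\bar D,\phi)$.*
2. *If $D\succeq\tilde D$, then $\mathbb L^*_{\rm BR}(D,\phi)\le\mathbb L^*_{\rm BR}(\tilde D,\phi)$.*
3. *If $\phi$ is convex, the infimum may be restricted to bounded deterministic scorers.*

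**Proof** For (1), replace $s$ by $-s$. For (2), compose a scorer for $\tilde D$ with the kernel of Proposition 1.

For (3), take a scorer of finite risk and clip it to $[-n,n]$. The new score difference lies between $0$ and $\mathsf S-\mathsf S'$, so its loss is at most $\phi(0)\vee\phi(\mathsf S-\mathsf S')$. By dominated convergence, the risk tends to the original one as $n\to\infty$. By Jensen's inequality, replacing a bounded score by its conditional mean given the instance does not increase the risk. ∎

Agreement up to reflection is thus the most that bipartite risks can certify. In particular, no optimal bipartite risk distinguishes a problem that is easy at the head of the list from its mirror image, which is easy at the tail.

## 3. Decomposable Losses Do Not Determine the ROC Curve

Let $D_{\rm BR}=(P\times Q,Q\times P)$. We call $\phi$ *decomposable* if, whenever $0<\eta<1$ almost surely, $\mathbb L^*_{\rm BR}(D,\phi)$ equals the Bayes classification risk of $D_{\rm BR}$ for the margin loss $\phi$. This covers the 0-1 loss, and the symmetrisation of every strictly proper composite loss with a scaled logit link (Menon and Williamson, 2016, Proposition 3, Lemma 41, Proposition 44).

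### 3.1 A Path With Constant Risks

**Proposition 3** *Pick any $a>b>0$. For $\theta\in[1/2,1]$, let $D_\theta$ have class-conditionals*
$$
P_\theta=\mathrm{Poi}(\theta a)\times\mathrm{Poi}((1-\theta)b),\qquad Q_\theta=\mathrm{Poi}(\theta b)\times\mathrm{Poi}((1-\theta)a).
$$
*For every decomposable $\phi$, the risk $\mathbb L^*_{\rm BR}(D_\theta,\phi)$ is independent of $\theta$. However, no two of the $D_\theta$ agree up to reflection, and $m(D_\theta)\to e^{-\theta a}$ as $b\to0$.*

**Proof** The log-likelihood ratio is
$$
\Lambda(x)=(x_1-x_2)\log(a/b)-(2\theta-1)(a-b).
$$
That of $D_{\rm BR}$ is therefore
$$
\Lambda(\mathsf X)-\Lambda(\mathsf X')=\big((\mathsf X_1+\mathsf X'_2)-(\mathsf X_2+\mathsf X'_1)\big)\log(a/b).
$$
Under $P_\theta\times Q_\theta$, the two inner sums are independent, with laws $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$. Under $Q_\theta\times P_\theta$ these laws are exchanged. So the law of the class-probability function of $D_{\rm BR}$ is independent of $\theta$, and hence so is every Bayes classification risk of $D_{\rm BR}$.

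Next,
$$
\mathbb E_M\Lambda=(2\theta-1)\Big(\frac{a+b}{2}\log\frac ab-(a-b)\Big).
$$
The second factor is positive, since the logarithmic mean is less than the arithmetic mean. The left side depends only on the ROC curve, and changes sign under reflection. This gives the second claim.

Finally, as $b\to0$, the class-conditionals converge in total variation to $\mathrm{Poi}(\theta a)\times\delta_0$ and $\delta_0\times\mathrm{Poi}((1-\theta)a)$. These overlap only at the origin, with mass $e^{-\theta a}$. ∎

Two distributions can thus agree on every $f$-divergence between $P\times Q$ and $Q\times P$, while their overlaps are roughly $\epsilon$ and $\epsilon^2$ for arbitrarily small $\epsilon$.

### 3.2 Relation to Existing Work

Torgersen (1991) expressed the optimal AUC through the variational divergence between $P\times Q$ and $Q\times P$. Reid and Williamson (2011) proposed studying other divergences between these products, and Menon and Williamson (2016, Proposition 33) identified them with decomposable risks. Proposition 3 adapts the standard construction of homometric measures, in which one reflects a single factor of a convolution (Rosenblatt and Seymour, 1982).

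## 4. Convex Losses Determine the ROC Curve

Any missing information must come from non-decomposable losses. Their optimal risks rarely have a closed form, but they can be expanded around a loss whose optimal risk does.

### 4.1 Perturbing the Square Loss

The proof of Proposition 3 shows that the law of a difference of *logits* loses information. The law of a difference of *probabilities* loses only the reflection.

**Lemma 4** *The law of $\eta(\mathsf X)-\eta(\mathsf X')$ determines the optimal ROC curve up to reflection.*

**Proof** Let $\xi=2\eta-1$, so that $p=1+\xi$ and $q=1-\xi$. For real $t$, define
$$
g(t)=\mathbb E_Me^{t\xi},\qquad G(t)=g(t)g(-t),\qquad h(t)=\frac{g'(t)}{g(t)},\qquad \bar h(t)=-h(-t).
$$
Then $G'=G\cdot(h+\bar h)$. The given law determines
$$
\mathbb E\,e^{t(\xi(\mathsf X)-\xi(\mathsf X'))}=\big(g(t)+g'(t)\big)\big(g(-t)-g'(-t)\big)=G(t)+G'(t)+G(t)h(t)\bar h(t).
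$$
The middle term on the right is odd, and the other two are even. We thus recover $G'$, and then $G$, since $G(0)=1$. In turn we recover both $h+\bar h$ and $h\bar h$.

If $\tilde D$ has the same law, it follows that $(\tilde h-h)(\tilde h-\bar h)=0$ on $\mathbb R$. Both factors are real analytic, so one vanishes identically. Integrating gives $\tilde g(t)=g(t)$ for all $t$, or $\tilde g(t)=g(-t)$ for all $t$. Hence $\tilde\eta$ has the law of $\eta$ or of $1-\eta$, and Proposition 1 applies. ∎

**Proposition 5** *For any distributions $D,\tilde D$, the following are equivalent:*

1. *$D$ and $\tilde D$ agree up to reflection.*
2. *$\mathbb L^*_{\rm BR}(D,\phi)=\mathbb L^*_{\rm BR}(\tilde D,\phi)$ for every loss $\phi$.*
3. *The same holds for the convex losses $\phi_{\epsilon,t}(v)=(1-v)^2+\epsilon e^{-tv}$, where $\epsilon,t\in(0,1)$.*

**Proof** By Lemma 2, it remains to show that (3) implies (1). Let
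$$
\tau=\mathbb E_M\xi^2,\qquad s^*=\frac{\xi}{1+\tau},\qquad \mathsf V=s^*(\mathsf X)-s^*(\mathsf X').
$$
Since $\mathbb E_P\xi=\tau=-\mathbb E_Q\xi$, we have
$$
\mathbb E[1-\mathsf V\mid\mathsf X]=\frac{1-\xi(\mathsf X)}{1+\tau},\qquad \mathbb E[1-\mathsf V\mid\mathsf X']=\frac{1+\xi(\mathsf X')}{1+\tau}.
$$
Pick any bounded function $u$, and put $\mathsf U=u(\mathsf X)-u(\mathsf X')$. Both $\mathbb E[(1-\mathsf V)u(\mathsf X)]$ and $\mathbb E[(1-\mathsf V)u(\mathsf X')]$ equal $\mathbb E_M[(1-\xi^2)u]/(1+\tau)$. Thus $\mathbb E[(1-\mathsf V)\mathsf U]=0$. The case $u=s^*$ gives $\mathbb E(1-\mathsf V)^2=\mathbb E(1-\mathsf V)=(1-\tau)/(1+\tau)$.

Let $\psi(v)=e^{-tv}$. By convexity of $\psi$, and then completing the square,
$$
\begin{aligned}
\mathbb L_{\rm BR}(s^*+u;D,\phi_{\epsilon,t})
&\ge\frac{1-\tau}{1+\tau}+\epsilon\,\mathbb E\psi(\mathsf V)+\mathbb E\big[\mathsf U^2+\epsilon\psi'(\mathsf V)\mathsf U\big]\\
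&\ge\frac{1-\tau}{1+\tau}+\epsilon\,\mathbb E\psi(\mathsf V)-\frac{\epsilon^2}{4}\,\mathbb E\big[\psi'(\mathsf V)^2\big].
\end{aligned}
$$
The first line is an equality for $u=0$. As $\mathsf V$ is bounded, Lemma 2(3) gives
$$
\mathbb L^*_{\rm BR}(D,\phi_{\epsilon,t})=\frac{1-\tau}{1+\tau}+\epsilon\,\mathbb Ee^{-t\mathsf V}+O(\epsilon^2).
$$
These risks therefore determine $\tau$, and the Laplace transform of $\mathsf V$ on an interval. So they determine the law of $\eta(\mathsf X)-\eta(\mathsf X')=(1+\tau)\mathsf V/2$, and Lemma 4 applies. ∎

In particular, convex ranking risks determine the balanced Bayes error exactly. They also determine every $f$-divergence between $P$ and $Q$, up to the order of its arguments.

### 4.2 Nonincreasing Losses

The losses above penalise large positive score differences, which many ranking losses do not. To describe what nonincreasing losses determine, let
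$$
\mathcal X_0=\{0<\eta<1\},\qquad \kappa(D)=P(\mathcal X_0)\,Q(\mathcal X_0).
$$
When $\kappa(D)>0$, the *core* $D^\circ$ is obtained by conditioning both $P$ and $Q$ on $\mathcal X_0$.

In this case, let $\rho=\int\sqrt{pq}\,dM$, and let $N$ be the distribution with density $\sqrt{pq}/\rho$. Define
$$
H(t)=\mathbb E_Ne^{t\Lambda},\qquad B(t)=H(-t)^2H(2t).
$$
We have $\rho H(1/2)=P(\mathcal X_0)$ and $\rho H(-1/2)=Q(\mathcal X_0)$. So $H$ is finite on $[-1/2,1/2]$, and analytic in the interior.

We now perturb the exponential loss. As that loss is decomposable, new information appears only at second order.

**Lemma 6** *Suppose $\kappa(D)>0$. Pick any $t\in(0,1/4)$, and let $\beta=1/2-t$ and $\phi(v)=e^{-v/2}+\epsilon e^{-\beta v}$. As $\epsilon\downarrow0$,*
$$
\frac{\mathbb L^*_{\rm BR}(D,\phi)}{\rho^2}=1+\epsilon H(t)H(-t)-\epsilon^2\beta^2\big(B(t)+B(-t)-2H(t)H(-t)\big)+o(\epsilon^2).
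$$

**Proof** By Lemma 14 in Appendix A, only pairs in $\mathcal X_0\times\mathcal X_0$ contribute to the optimal risk. In this proof, let $\mathsf X,\mathsf X'$ be independent draws from $N$. For a scorer $s=\Lambda+u$ on $\mathcal X_0$, put $\mathsf V=\Lambda(\mathsf X)-\Lambda(\mathsf X')$ and $\mathsf U=u(\mathsf X)-u(\mathsf X')$.

On these pairs, $P\times Q$ has density $\rho^2e^{\mathsf V/2}$ with respect to $N\times N$. As $\mathsf U$ is symmetric, their contribution divided by $\rho^2$ is
$$
\mathbb E\cosh(\mathsf U/2)+\epsilon\,\mathbb Ee^{t\mathsf V-\beta\mathsf U}.\tag{1}
$$
By Lemma 2(3) we may assume $u\in L^2(N)$, and by translation that $\mathbb E_Nu=0$. Then $\mathbb E\mathsf U^2=2\mathbb E_Nu^2$ and $\mathbb E[e^{t\mathsf V}\mathsf U]=\mathbb E_N[ur]$, where
$$
r=H(-t)e^{t\Lambda}-H(t)e^{-t\Lambda}.
$$
This function satisfies $\mathbb E_Nr=0$ and $\mathbb E_Nr^2=B(t)+B(-t)-2H(t)H(-t)$.

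Since $\cosh x\ge1+x^2/2$ and $e^{-x}\ge1-x$, Equation 1 is at least
$$
1+\epsilon H(t)H(-t)+\tfrac14\mathbb E_Nu^2-\epsilon\beta\,\mathbb E_N[ur]\ \ge\ 1+\epsilon H(t)H(-t)-\epsilon^2\beta^2\,\mathbb E_Nr^2 .
$$
Conversely, take $u=\epsilon u_0$, with $u_0$ bounded and of mean zero. By Taylor's theorem, Equation 1 equals
$$
1+\epsilon H(t)H(-t)+\epsilon^2\big(\tfrac14\mathbb E_Nu_0^2-\beta\,\mathbb E_N[u_0r]\big)+O(\epsilon^3).
$$
Such $u_0$ approximate $2\beta r$ arbitrarily well in $L^2(N)$, which gives the matching upper bound. ∎

**Proposition 7** *For any distributions $D,\tilde D$, the following are equivalent:*

1. *$\kappa(D)=\kappa(\tilde D)$, and if this value is positive, the cores agree up to reflection.*
2. *$\mathbb L^*_{\rm BR}(D,\phi)=\mathbb L^*_{\rm BR}(\tilde D,\phi)$ for every nonincreasing loss $\phi$.*
3. *The same holds for the losses $e^{-v/2}+\epsilon e^{-\beta v}$, where $\epsilon\in(0,1)$ and $\beta\in(1/4,1/2)$.*

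*In particular, if $0<\eta<1$ almost surely, these decreasing convex losses determine the optimal ROC curve up to reflection.*

**Proof** Lemmas 2 and 14 show that (1) implies (2), which contains (3).

Assume (3). These risks vanish exactly when $\kappa=0$, so we may suppose that both values of $\kappa$ are positive. By Lemma 6, the two distributions share $\rho$. They also share $H(t)H(-t)$ and $B(t)+B(-t)$ for $t\in(0,1/4)$. For $t\in(0,1/8)$, they therefore share
$$
B(t)B(-t)=\big(H(t)H(-t)\big)^2\,H(2t)H(-2t).
$$
So $(\tilde B(t)-B(t))(\tilde B(t)-B(-t))=0$ on $(0,1/8)$. By analyticity, one factor vanishes on all of $(-1/4,1/4)$. Reflecting $D$ replaces $B(t)$ by $B(-t)$, so we may assume $\tilde B=B$.

The function $k=\log(\tilde H/H)$ then satisfies $k(2t)+2k(-t)=0$ near zero. Its Taylor coefficients satisfy $(2^n+2(-1)^n)k_n=0$, so $k_n=0$ unless $n=1$. Hence $\tilde\Lambda$ under $\tilde N$ has the law of $\Lambda+k_1$ under $N$.

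Finally, $\kappa(D)=\rho^2H(1/2)H(-1/2)$, and the class-conditionals of the core have densities $e^{\pm\Lambda/2}/H(\pm1/2)$ with respect to $N$. Adding a constant to $\Lambda$ changes none of these expressions. This gives (1).

For the last claim, note that $0<\eta<1$ almost surely if and only if $\kappa(D)=1$, in which case $D^\circ=D$. ∎

The extra ambiguity does occur. One example is the distribution that reveals the label with probability $1/2$, and otherwise returns a blank. Another is $(\mathrm{Ber}(3/4),\mathrm{Ber}(0))$. Both have $\kappa=1/4$ and a one-point core, but their overlaps are $1/2$ and $1/4$.

### 4.3 Relation to Existing Work

Uematsu and Lee (2017), Gao and Zhou (2015), and Menon and Williamson (2016, §7.5) studied the optimal *scorers* for non-decomposable losses. Gao et al. (2013) treated the square loss.

Regarding optimal *risks*, Jolicoeur-Martineau (2019) showed that $2(\phi(0)-\mathbb L^*_{\rm BR}(D,\phi))$ is a divergence for suitable convex $\phi$, and called it a relativistic $f$-divergence. Such a divergence detects whether the ROC curve is the diagonal. Proposition 5 shows that together they determine every curve up to reflection.

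The sum-and-product step in Lemma 4 parallels the recovery of an entire function from its modulus and that of its derivative (McDonald, 2004). The function $B$ is a Laplace-transform version of a slice of the bispectrum, a standard tool for recovering a signal up to translation (Yellott and Iverson, 1992). To our knowledge, the appearance of these quantities in ranking risks is new.

## 5. Reducing Classification to Bipartite Ranking

The previous section relied on analytic continuation, and gives no bound when risks agree only approximately. We now take a second route, and encode classification problems directly as ranking problems.

Given a finite set $\mathcal A$ and $W\colon\mathcal A\times\mathcal A\to[0,1]$, define
$$
R(D,W)=\inf_K\int W\,d(PK\times QK),\qquad R^\pm(D,W)=R(D,W)\wedge R(\bar D,W),
$$
where $K$ ranges over kernels from instances to $\mathcal A$. The function $W$ sees both predictions, whereas a ranking loss sees only a difference. When the classes overlap, this restriction costs only the reflection.

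**Proposition 8** *Pick any such $W$, any $m_0\in(0,1]$, and any $\delta>0$. There is a continuous, piecewise linear loss $\phi\colon\mathbb R\to[0,10/m_0]$ such that*
$$
\begin{aligned}
\mathbb L^*_{\rm BR}(D,\phi)&\le R^\pm(D,W)+\delta&&\text{for every }D,\\
\mathbb L^*_{\rm BR}(D,\phi)&\ge R^\pm(D,W)&&\text{for every }D\text{ with }m(D)\ge m_0 .
\end{aligned}
$$

**Proof** We encode predictions by scores that can be read off from their difference, and penalise all other differences.

Let $\Gamma=10/m_0$, pick an integer $n\ge\Gamma/\delta$, and put $\mathcal T=\{4^i:1\le i\le n|\mathcal A|\}$. Fix a labelling $a\colon\mathcal T\to\mathcal A$ that uses each label $n$ times. Call two integers *adjacent* if their difference is $t-t'$ for distinct $t,t'\in\mathcal T$. By Lemma 16, the ordered pair $(t,t')$ is then unique. Define
$$
\phi(t-t')=W(a(t),a(t'))\qquad\text{for distinct }t,t'\in\mathcal T .
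$$
Set $\phi=\Gamma$ at all other integers, including zero, and interpolate linearly.

*Upper bound.* Given $K$, draw a label from $K$, and score the instance by a uniformly chosen element of $\mathcal T$ with that label. The two scores tie with probability at most $1/n$. Hence $\mathbb L^*_{\rm BR}(D,\phi)\le R(D,W)+\delta$. Apply this to $\bar D$ as well, and use Lemma 2(1).

*Lower bound.* Let $m=m(D)\ge m_0$, so that $\Gamma\ge1+9/m$. By Lemma 15, it suffices to consider an integer-valued scorer $s$. Let $\zeta$ be the probability that $\mathsf S$ and $\mathsf S'$ are not adjacent.

Suppose first that $\zeta\ge m^2/9$. Let $W$ attain its minimum $w_0$ at $(y,y')$. Then
$$
\mathbb L_{\rm BR}(s;D,\phi)\ge w_0+(\Gamma-1)\zeta\ge w_0+m .
$$
Predicting $y$ on $\{p\ge q\}$ and $y'$ elsewhere yields the pair $(y,y')$, except with probability at most $P(p<q)+Q(p\ge q)=m$. So $R(D,W)\le w_0+m$, as required.

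Suppose now that $\zeta<m^2/9$. Let $\nu$ be the law of the score of an instance drawn with density $(p\wedge q)/m$. As a measure, $m\nu$ is bounded above by the law of $\mathsf S$, and also by that of $\mathsf S'$. For an integer $z$, let
$$
e(z)=\mathbb P[\mathsf S\text{ is not adjacent to }z]+\mathbb P[\mathsf S'\text{ is not adjacent to }z].
$$
Draw $\mathsf Z_1,\mathsf Z_2,\mathsf Z_3$ independently from $\nu$. Then $\mathbb E\,e(\mathsf Z_i)\le2\zeta/m$. Any two of the draws are non-adjacent with probability at most $\zeta/m^2<1/9$, so all three are pairwise adjacent with probability at least $2/3$. Conditioning on this event, we find pairwise adjacent integers $z_1,z_2,z_3$ with
$$
e(z_1)+e(z_2)+e(z_3)\le\frac32\cdot\frac{6\zeta}{m}=\frac{9\zeta}{m}.
$$

By Lemma 16, there are $z_0\in\mathbb Z$ and $\sigma\in\{\pm1\}$ such that every integer adjacent to all three lies in $z_0+\sigma\mathcal T$. Decode the score $z_0+\sigma t$ as $a(t)$, and any other score arbitrarily. Let $\mathsf A,\mathsf A'$ be the decodings of $\mathsf S,\mathsf S'$.

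Except with probability at most $\zeta+9\zeta/m$, the two scores are adjacent to each other and to every $z_i$. In that case, $\phi(\mathsf S-\mathsf S')$ equals $W(\mathsf A,\mathsf A')$ if $\sigma=1$, and $W(\mathsf A',\mathsf A)$ if $\sigma=-1$. The former has expectation at least $R(D,W)$, and the latter at least $R(\bar D,W)$. Since $0\le W\le1$, in either case
$$
R^\pm(D,W)\le\mathbb E\big[\phi(\mathsf S-\mathsf S')\cdot[\![\mathsf S,\mathsf S'\text{ adjacent}]\!]\big]+\Big(1+\frac9m\Big)\zeta\le\mathbb L_{\rm BR}(s;D,\phi).
$$
∎

## 6. Stable Recovery of the ROC Curve

We now compare two distances between distributions:
$$
\begin{aligned}
\Delta_{\rm BR}&=\sup_{\phi\colon\mathbb R\to[0,1]}\big|\mathbb L^*_{\rm BR}(D,\phi)-\mathbb L^*_{\rm BR}(\tilde D,\phi)\big|,\\
\Delta_{\rm ROC}&=\|C(\cdot;D)-C(\cdot;\tilde D)\|_\infty\wedge\|C(\cdot;\bar D)-C(\cdot;\tilde D)\|_\infty .
\end{aligned}
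$$
The first is the largest gap in optimal $\ell$-AUC over $[0,1]$-valued losses. The second is the Le Cam distance up to reflection.

**Proposition 9** *For any $D,\tilde D$, with $m=m(D)\vee m(\tilde D)$,*
$$
\frac{m}{100}\,\Delta_{\rm ROC}\le\Delta_{\rm BR}\le2\,\Delta_{\rm ROC}.
$$
*In particular, $\Delta_{\rm ROC}\le10\sqrt{\Delta_{\rm BR}}$.*

**Proof** For the upper bound, reflect $D$ if necessary so that the cost curves are within $\Delta_{\rm ROC}$. Proposition 1 gives a kernel with $\mathrm{TV}(PK\times QK,\tilde P\times\tilde Q)\le2\Delta_{\rm ROC}$. Composition with $K$ transfers any scorer from $\tilde D$ to $D$, and changes its risk by at most this amount. The other direction is the same.

Since $\Delta_{\rm ROC}\le m$, the last claim follows from the lower bound. To prove that bound, assume without loss of generality that $m=m(D)>0$, and write $C,\tilde C$ for the cost curves. For $y,y'\in\{\pm1\}$, let
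$$
W_c(y,y')=(1-c)\cdot[\![y=-1]\!]+c\cdot[\![y'=+1]\!].
$$
On $\mathcal A=\{\pm1\}^2$, let $W_{c,d}$ be the average of $W_c$ applied to the first coordinates and $W_d$ applied to the second. The coordinates can be optimised separately, so
$$
J(c,d):=R^\pm(D,W_{c,d})=\frac{C(c)+C(d)}{2}\wedge\frac{C(1-c)+C(1-d)}{2}.
$$

Suppose $m(\tilde D)<m/2$. Apply Proposition 8 to $W_{1/2,1/2}$ with $m_0=m$, and let $\delta\to0$. This gives $m/2\le m/4+10\Delta_{\rm BR}/m$. Hence $\Delta_{\rm BR}\ge m^2/40\ge m\Delta_{\rm ROC}/40$.

Otherwise, both bounds of Proposition 8 apply to both distributions with $m_0=m/2$. Thus
$$
|J-\tilde J|\le\gamma:=20\Delta_{\rm BR}/m\qquad\text{everywhere.}
$$
It remains to choose one reflection that works for all costs. Let $d$ minimise $C(d)-C(1-d)$. This function changes sign under $d\mapsto1-d$, so $2J(c,d)=C(c)+C(d)$ for every $c$.

Reflect $\tilde D$ if necessary so that $\tilde C(d)\le\tilde C(1-d)$. Then $\tilde C(d)=\tilde J(d,d)\le C(d)+\gamma$. For every $c$,
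$$
\tilde C(c)\ge2\tilde J(c,d)-\tilde C(d)\ge C(c)-3\gamma .
$$
Using this at $1-c$ gives
$$
\tilde C(c)=2\tilde J(c,1-c)-\tilde C(1-c)\le C(c)+5\gamma .
$$
Therefore $\Delta_{\rm ROC}\le5\gamma=100\Delta_{\rm BR}/m$. ∎

So the two distances are equivalent when the balanced Bayes error is bounded away from zero. For nearly separable problems, the factor $m$ cannot be removed. Reflecting part of such a problem can only be detected on pairs in which both instances are ambiguous.

**Proposition 10** *For any $m\in(0,1/2]$ and $d\in(0,m/6]$, there are $D,\tilde D$, both of overlap $m$, with $\Delta_{\rm ROC}=d$ and $\Delta_{\rm BR}\le24md$. For $d=m/6$, this gives $\Delta_{\rm ROC}\ge\sqrt{\Delta_{\rm BR}}/12$.*

**Proof** Let $E=(\mathrm{Ber}(1/2),\mathrm{Ber}(0))$. Then $C(c;E)=\frac{1-c}{2}\wedge c$, so $m(E)=1/2$ and $\|C(\cdot;E)-C(\cdot;\bar E)\|_\infty=1/6$. Put $\mu=2m$ and $w=3d/m\le1/2$.

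The instance space has three disjoint blocks. These are chosen independently of the label, with probabilities $1-\mu$, $\mu(1-w)$ and $\mu w$. In the first block, the instance is the label itself. In the second, it is drawn according to $E$. In the third, it is drawn according to $E$ for $D$, and according to $\bar E$ for $\tilde D$.

Cost curves add over blocks. So both overlaps are $m$, and $\Delta_{\rm ROC}=\mu(w\wedge(1-w))/6=d$.

Take any loss with values in $[0,1]$, and any scorer for one of the distributions. The risk is affine in the law of the score of each first-block instance, since that instance occurs in only one class. Without increasing the risk, we may thus make these two scores constants, $v_+$ and $v_-$.

Now pass to the other distribution, replacing each third-block score $v$ by $v_++v_--v$. This exchanges the differences $v-v_-$ and $v_+-v$, just as the classes are exchanged on that block. The total contribution of pairs between the first and third blocks is therefore unchanged.

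The only other affected pairs have no instance in the first block, and at least one in the third. They have probability at most $2w\mu^2=24md$. ∎

## 7. Dominance for All Ranking Losses

Say that $D$ *ranking-dominates* $\tilde D$ if $\mathbb L^*_{\rm BR}(D,\phi)\le\mathbb L^*_{\rm BR}(\tilde D,\phi)$ for every bounded continuous loss. By Lemma 2, it suffices that $D\succeq\tilde D$ or $\bar D\succeq\tilde D$. The exact condition allows these two possibilities to be mixed.

### 7.1 A Randomisation Criterion

**Proposition 11** *$D$ ranking-dominates $\tilde D$ if and only if, for every kernel $K$ from the instances of $\tilde D$ to a finite set, there is a finite convex combination*
$$
\tilde PK\times\tilde QK=\sum_iw_i\,(P_i\times Q_i)\tag{2}
$$
*in which each $(P_i,Q_i)$ satisfies $D\succeq(P_i,Q_i)$ or $\bar D\succeq(P_i,Q_i)$.*

**Proof** ($\Longleftarrow$) For a bounded continuous loss, dominated convergence lets us restrict to scorers with finitely many values. Apply Equation 2 to such a scorer for $\tilde D$. Its risk is an average of risks for the $(P_i,Q_i)$. By Lemma 2, each of these is at least $\mathbb L^*_{\rm BR}(D,\phi)$.

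($\Longrightarrow$) If $m(D)=0$, the curve of $D$ dominates every curve, and one term suffices. So assume $m(D)>0$, and fix $K$ with values in $\mathcal A$.

Let $\mathcal K$ be the set of products on $\mathcal A\times\mathcal A$ permitted on the right of Equation 2. It is compact, because dominance of cost curves is a closed condition. By Proposition 1, $R^\pm(D,W)$ is the least integral of $W$ against a member of $\mathcal K$.

Apply Proposition 8 with $m_0=m(D)$, and let $\delta\to0$. This gives
$$
R^\pm(D,W)\le R^\pm(\tilde D,W)\le\int W\,d(\tilde PK\times\tilde QK)
$$
for every $[0,1]$-valued $W$, and by affine rescaling for every real $W$. No hyperplane therefore strictly separates $\tilde PK\times\tilde QK$ from the compact convex hull of $\mathcal K$, so it belongs to that hull. ∎

**Corollary 12** *If $D$ ranking-dominates $\tilde D$, there is a single $w\in[0,1]$ such that*
$$
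(\forall c\in[0,1])\qquad C(c;\tilde D)\ge w\,C(c;D)+(1-w)\,C(c;\bar D).
$$
*In particular, if $D\equiv\bar D$, then $D$ ranking-dominates $\tilde D$ if and only if $D\succeq\tilde D$.*

**Proof** Given finitely many costs $c_j$, let $K$ output the vector of the corresponding optimal classifications for $\tilde D$. Integrate $W_{c_j}$, applied to the $j$th coordinates, against Equation 2. This gives the inequality at every $c_j$, with $w$ the total weight of the terms dominated by $D$.

For each cost, the admissible $w$ form a closed subset of $[0,1]$. We have shown that any finitely many of these sets intersect, so by compactness they all do. The last claim follows from Proposition 1 and Lemma 2. ∎

The symmetric case includes two Gaussians with a common covariance. Without symmetry, mixing is really needed.

**Proposition 13** *Let $D=(\mathrm{Ber}(5/8),\mathrm{Ber}(0))$ and $\tilde D=(\mathrm{Ber}(3/4),\mathrm{Ber}(1/4))$. Then $\mathbb L^*_{\rm BR}(D,\phi)\le\mathbb L^*_{\rm BR}(\tilde D,\phi)$ for every loss, but neither $D\succeq\tilde D$ nor $\bar D\succeq\tilde D$.*

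**Proof** Write $[x,y]=\mathrm{Ber}(x)\times\mathrm{Ber}(y)$. Comparing the four atoms shows that
$$
[\tfrac34,\tfrac14]=\tfrac9{20}[\tfrac58,0]+\tfrac9{20}[1,\tfrac38]+\tfrac1{20}[\tfrac38,1]+\tfrac1{20}[0,\tfrac58].
$$
Each term on the right arises from $D$ or $\bar D$, possibly with the two instances renamed. The risk of a scorer is linear in the product measure, so Lemma 2 gives the first claim.

At false positive rate $1/4$, the curves of $D$ and $\bar D$ have heights $23/32$ and $2/3$. The curve of $\tilde D$ has the greater height $3/4$. ∎

### 7.2 Relation to Existing Work

Propositions 9 and 11 are ranking counterparts of the comparison theorems of Le Cam (1964) and Blackwell (1953), and the separation argument in Proposition 11 is the classical one. The new ingredient is Proposition 8, which supplies enough ranking losses for that argument to apply.

Menon and Williamson (2016, Proposition 13) showed that ROC dominance between calibrated scorers with differentiable curves implies dominance for every proper loss. When two optimal curves cross, some proper losses prefer each of them. Proposition 13 shows that ranking behaves differently: the curves can cross, before and after reflection, while no optimal $\ell$-AUC prefers the second.

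## 8. Conclusion and Future Work

We have determined what optimal bipartite ranking risks reveal about a distribution:

- Decomposable losses, even taken together, fail to determine the ROC curve or the balanced Bayes error (§3).
- Convex losses determine the curve up to reflection. Decreasing convex losses suffice when no label is deterministic (§4).
- With randomised scorers, bounded losses determine the curve stably up to reflection (§6), and bounded continuous losses order distributions by a randomisation criterion (§7).

Two questions remain open.

- **Convex stability.** Proposition 5 gives no rate, and the losses of §5 are not convex. We do not know whether suitably normalised convex losses give a polynomial modulus of stability.
- **Convex dominance.** We do not know whether dominance for all convex losses implies the criterion of Proposition 11.

## Appendix A. Assorted Lemmas

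**Lemma 14** *For any nonincreasing loss $\phi$,*
$$
\mathbb L^*_{\rm BR}(D,\phi)=\kappa(D)\cdot\mathbb L^*_{\rm BR}(D^\circ,\phi)+(1-\kappa(D))\cdot\phi(\infty),
$$
*where the first term is zero if $\kappa(D)=0$.*

**Proof** Every pair outside $\mathcal X_0\times\mathcal X_0$ costs at least $\phi(\infty)$, which gives the lower bound.

Conversely, take a scorer with finite risk for $D^\circ$, or any scorer on $\mathcal X_0$ if $\kappa(D)=0$. Extend it by $n$ on $\{\eta=1\}$, and by $-n$ on $\{\eta=0\}$. By Fubini's theorem and monotonicity of $\phi$, the risk is finite for large $n$. By dominated convergence, the contribution of pairs outside $\mathcal X_0\times\mathcal X_0$ tends to $(1-\kappa(D))\phi(\infty)$. ∎

The next lemma is a standard rounding argument. For the hinge loss, integer-valued optimal scorers were found by Uematsu and Lee (2017).

**Lemma 15** *If $\phi$ is affine on $[j,j+1]$ for every integer $j$, then integer-valued scorers suffice in the definition of $\mathbb L^*_{\rm BR}(D,\phi)$.*

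**Proof** Let $\mathsf R$ be uniform on $[0,1)$. For real $v,v'$, the difference $\lfloor v+\mathsf R\rfloor-\lfloor v'+\mathsf R\rfloor$ takes values in $\{\lfloor v-v'\rfloor,\lfloor v-v'\rfloor+1\}$, and has mean $v-v'$. Its expected loss is thus $\phi(v-v')$. The risk of $s$ is therefore the average over $r\in[0,1)$ of the risks of $\lfloor s+r\rfloor$, and one of these is no larger. ∎

The last lemma is a version of the familiar fact that a generic set is determined by its differences up to translation and reflection.

**Lemma 16** *Let $\mathcal T$ be a finite set of powers of $4$, with adjacency as in the proof of Proposition 8.*

1. *A nonzero difference $t-t'$, with $t,t'\in\mathcal T$, determines $(t,t')$.*
2. *If $z_1,z_2,z_3$ are pairwise adjacent, then their common neighbours lie in $z_0+\sigma\mathcal T$ for some $z_0\in\mathbb Z$ and $\sigma\in\{\pm1\}$.*

**Proof** If $\sum_ik_i4^i=0$ with integers $|k_i|\le3$, then every $k_i$ is zero, since otherwise the leading term would outweigh the rest. This proves (1).

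Suppose two nonzero differences $t-t'$ and $u-u'$ are adjacent, so that $t-t'-u+u'=v-v'$ for some $v,v'\in\mathcal T$. By the same observation, this identity holds coefficient by coefficient. Two terms on the left must then cancel, and so $t=u$ or $t'=u'$.

For (2), translate so that $z_1=0$. Then $z_2,z_3$ are distinct differences that share either their first or their second term. Suppose that $z_2=t-t_2$ and $z_3=t-t_3$, with $t_2\ne t_3$. A common neighbour is a difference $u-u'$. If $u\ne t$, then $u'=t_2$ and $u'=t_3$, which is impossible. So all common neighbours lie in $t-\mathcal T$. If instead $z_2,z_3$ share their second term $t'$, the same argument places all common neighbours in $-t'+\mathcal T$. ∎
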